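# On the rate of convergence of the SIMP method in elasticity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far a SIMP design with exponent $p$ can be from the 0–1 designs, uniformly in the mesh. The setting is linear elasticity with true void, discretized by multilinear elements on a square or a cube. Suppose that the loads and supports act on a connected solid part, that the volume is at least a fraction $\theta\le 1/2$ of the domain and at least one row of cells, and that the dense cells form no hinges. We ask for a 0–1 design whose volume, and whose compliance under every such load, exceed those of the SIMP design by at most a factor $\Gamma$. In the worst case the best $\Gamma-1$ has the exact order $t/\log(2+t)$, where $t=\log(p/\theta)/p$. Without these assumptions, any design can be rounded with a loss $1+\varepsilon$ in stiffness, at the price of a factor $C_\varepsilon$ in volume and an explicit geometric term. This gives a global guarantee for every local solution of finite compliance under the piecewise linear law proposed by Martínez.

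## 1 Introduction

A basic problem of Topology Optimization is to choose which of $n$ pixels or voxels are solid:

$$\text{Minimize } F(z) \ \text{ s.t. } \sum_{i=1}^n z_i=V,\ \ z\in\{0,1\}^n. \tag{1}$$

The SIMP method [1] works with densities $x\in[0,1]^n$ and minimizes $F(x^p)$, where $x^p=(x_1^p,\dots,x_n^p)$, under the same volume constraint.

Rietz [13] proved that a finite exponent suffices when (1) has a unique solution and the derivatives of $F$ lie between two negative constants. Martínez [8] showed that continuity and strict monotonicity of $F$ are enough: rounded global solutions solve (1) for all $p\ge p_0$. His proof is by compactness, and $p_0$ depends on the instance. These results leave three questions open.

(a) Must the exponent grow when the mesh is refined?

(b) How large is the error for a given exponent, such as $p=3$?

(c) Can anything be guaranteed when the subproblems are solved only locally?

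Other earlier work concerns different regimes. The law of Stolpe and Svanberg [14] makes the compliance concave, but its parameter must be as large as the stiffness contrast, which is infinite for void. The comparison of the power law with composites [2], and the numerical conversion of composites into shapes [6, 10], rely on room for a microstructure below the scale of the design. Finite element analysis of regularized SIMP [11] compares gray designs with gray designs. Semidefinite relaxations [3, 15] give bounds for individual instances. We know of no earlier estimate that compares SIMP designs with solid–void elastic designs on the same mesh, uniformly in the mesh and the loads.

Our main result, Theorem 1, answers (a) and (b) under the assumptions listed in the abstract. The worst-case error has the order

$$\frac{t}{\log(2+t)},\qquad t=\frac{\log(p/\theta)}{p}.$$

Thus the exponent need not grow with the mesh, but it must grow like $\log(1/\theta)$ to keep the error bounded. For fixed $\theta$ the rate of convergence is $(\log p)/p$. For fixed $p$ and $\theta\to0$ the error grows like $\log(1/\theta)/\log\log(1/\theta)$, even for a single load.

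In Section 2 we state this result and prove the upper bounds. Section 3 contains the matching counterexamples and the consequences for global and local solutions, including an answer to (c). Section 4 contains final remarks.

## 2 A uniform convergence result

Let $d\in\{2,3\}$ and divide $\Omega=[0,L]^d$ into $n=L^d$ closed unit cells. A displacement $u$ is a continuous vector field that is multilinear on each cell. Its strain is $e(u)$. A *rigid motion* is an affine field with zero strain, and $I$ denotes nodal interpolation. For a fixed positive definite elasticity tensor $\mathbb A$ and $y\in[0,1]^n$, put

$$E_i(u)=\int_{\text{cell } i}\mathbb A e(u):e(u),\qquad E_y(u)=\sum_i y_iE_i(u),\qquad |y|=\sum_i y_i.$$

We identify sets of cells with 0–1 vectors. Such a set is *connected* if it is connected through common faces (sides, if $d=2$). Positive constants $c,C$ depend only on $d$ and $\mathbb A$, and $C_\varepsilon$ also depends on $\varepsilon$.

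Loads and supports act on a nonempty set $S$ of nodes, the *terminals*. The stiffness seen from $S$ is

$$E_y^S(v)=\min\{E_y(u)\mid u=v \text{ on } S\}.$$

The compliance for a load $f$ is the supremum of $2f\cdot v-E_y^S(v)$ over the $v$ that vanish at the supports. Hence $E_y^S\le\beta E_z^S$ implies that the compliance of $z$ is at most $\beta$ times that of $y$, for all loads and supports on $S$. To prove this inequality it suffices to find, for each $u$, a displacement $\tilde u$ with $\tilde u=u$ on $S$ and $E_y(\tilde u)\le\beta E_z(u)$.

Let $0<\theta\le1/2$, $p\ge1$ and $x\in[0,1]^n$.

**Assumption 1.** *The terminals are nodes of a connected set $T$ of cells on which $x=1$.*

**Assumption 2.** *The volume $V=|x|$ satisfies $V\ge\max\{\theta n,L\}$.*

**Assumption 3.** *If cells $i,j$ share a node and $\min\{x_i,x_j\}>1/2$, then they belong to a connected set of cells, all of which contain that node and have density at least $\min\{x_i,x_j\}$.*

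Assumption 3 excludes hinges between dense cells, in the spirit of [12]. We look for $z\in\{0,1\}^n$ with

$$|z|\le\beta|x|,\qquad E_{x^p}^S\le\beta E_z^S. \tag{2}$$

Let $\Gamma(\theta,p)$ be the infimum of the $\beta\ge1$ such that (2) is solvable for every $L$ and every pair $(x,S)$ satisfying Assumptions 1–3. Throughout, $t=\log(p/\theta)/p$.

**Theorem 1.** *For all $0<\theta\le1/2$ and $p\ge1$,*

$$c\,\frac{t}{\log(2+t)}\ \le\ \Gamma(\theta,p)-1\ \le\ C\,\frac{t}{\log(2+t)}.$$

The upper bound follows from Theorems 2 and 4 below. The lower bound is proved in Sections 3.1 and 3.2.

We use some standard facts. On a cell $i$ the quantities

$$E_i(u),\qquad \sum_{a,b\text{ nodes of } i}\big((u(a)-u(b))\cdot(a-b)\big)^2,\qquad \min_{R\text{ rigid}}\ \max_{\text{cell } i}|u-R|^2 \tag{3}$$

are comparable, since they are squares of seminorms with the same kernel on a finite-dimensional space. In particular, $E_i(Iw)\le C\sup_{\text{cell } i}|e(w)|^2$ for Lipschitz $w$. If a set $Z$ of cells covers a segment $[a,b]$ with unit direction $\nu$, integration of the strain gives

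$$|(u(b)-u(a))\cdot\nu|\le C\sum_{i\in Z}E_i(u)^{1/2}. \tag{4}$$

Finally, let $B$ be a ball, or a box with side ratios at most 21, of diameter $\ell$. By the inequalities of Korn [9] and Sobolev, some rigid motion $R$ satisfies

$$\ell^{-1}\|u-R\|_{L^2(B)}+\ell^{d/4-1}\|u-R\|_{L^4(B)}\le C\|e(u)\|_{L^2(B)}. \tag{5}$$

For large exponents it is enough to threshold the densities and add a grid of thin walls.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. Then (2) is solvable with $\beta=1+C\theta^{-1}p^{-1/(d+1)}$. There is $t_0>0$, depending only on $d$, such that (2) is solvable with $\beta=1+Ct$ if Assumption 3 also holds and $t\le t_0$.*

*Proof.* Take an integer $m\ge2$ and a number $s>0$. If $m\le L$, call every $m$-th layer of cells in each coordinate direction a *wall*, choosing the layers so that one meets $T$. If $m>L$, there are no walls. Let $z$ consist of the walls and the cells with $x_i\ge e^{-s/p}$. Then

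$$|z|\le e^{s/p}V+2dn/m. \tag{6}$$

The cells outside the walls form boxes, called *rooms*. Fix a room. Let $Y$ consist of the room and the cells touching it, and put $M=z\cap Y$. The wall cells of $Y$ form a connected set. By Assumption 1, their union with $T\cap Y$ is also connected. Call this union $M_0$.

We claim that, on the nodes of $M$, any $u$ can be written as

$$u=w+v,\qquad E_M(w)=0,\qquad \max|v|^2\le\kappa E_M(u), \tag{7}$$

with $\kappa=e^{Cm^d}$. Indeed, the second form in (3), summed over $M$, has an integer matrix of order at most $Cm^d$ and norm at most $C$. The product of its nonzero eigenvalues is a positive integer, so each of them is at least $e^{-Cm^d}$ (compare [7]). Take $w$ to be the projection of $u$ on the kernel.

If Assumption 3 holds and $e^{-s/p}>1/2$, we may take $\kappa=Cm^{3d}$. To see this, observe first that two cells of $M$ with a common node lie in the same component of $M$. If the node belongs to a wall, each of the two cells is a wall cell of $Y$ or shares a face with one. Otherwise Assumption 3 applies inside the room. So the components can be treated separately.

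Consider a component with $N\le Cm^d$ cells, and choose a rigid motion $R_i$ on each cell by (3). For cells $i,j$ with a common face, $|R_i-R_j|\le C(E_i(u)^{1/2}+E_j(u)^{1/2})$ on that face. On the whole component the same bound holds with an extra factor $CN$. Summing along paths from a fixed cell and using the Cauchy–Schwarz inequality gives (7) with $\kappa=CN^3$.

On $M_0$ the field $w$ is a single rigid motion $R$. Put $\tilde u=R+v$ at the nodes of $M$ and $\tilde u=R$ at the other nodes of $Y$. Then $\tilde u=u$ on $M_0$, so the definitions in different rooms agree and $\tilde u=u$ on $S$. Moreover, $E_i(\tilde u)=E_i(u)$ for $i\in z$, and $E_Y(\tilde u)\le Cm^d\kappa E_M(u)$. Since $x_i^p\le e^{-s}$ outside $z$, and the sets $Y$ have bounded overlap,

$$E_{x^p}(\tilde u)\le(1+Cm^d\kappa e^{-s})E_z(u). \tag{8}$$

The first assertion follows from (6) and (8) with $m=\lceil p^{1/(d+1)}\rceil+1$ and $s$ a large constant times $m^d$. For the second, take $m=\lceil p/\theta\rceil$ and $s=(4d+1)\log m$. Then $s/p\le(8d+2)t$ and $1/p\le t/\log2$, and $e^{-s/p}>1/2$ if $t_0$ is small. □

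For small exponents we replace the gray material by a truss. Let $\bar u(a,r)$ be the mean of $u$ over a ball $B(a,r)\subset\Omega$. For $1\le\rho\le r$,

$$|\bar u(a,r)-\bar u(a,\rho)|^2\le Cr\rho^{1-d}\int_{B(a,r)}|e(u)|^2. \tag{9}$$

Indeed, a rigid motion has the same mean over concentric balls. So, by (5), each increase of the radius by a factor at most 2 changes the mean by at most $C\rho^{1-d/2}\|e(u)\|_{L^2(B(a,r))}$. It remains to note that $\rho\log^2(2r/\rho)\le Cr$.

A *frame* in a cube of side $\sigma$ contained in $\Omega$ consists of a radius $r\in[1,\sigma/8]$ and $d+1$ *anchors* $a_0$ and $a_0+\sigma e_k/4$, $k=1,\dots,d$. Here $a_0$ is the center of the cube, shifted by a vector in $[0,\sigma/8]^d$. Given $u$, the *motion* of the frame is the rigid motion that best fits the values $\bar u(a,r)$ at the anchors, in the least squares sense.

The *link* of two frames with radii $r,r'$ is the set of cells that meet their anchor balls or meet a tube of radius $\min\{r,r'\}$ around a segment joining two of the $2d+2$ anchors.

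**Lemma 1.** *Let two frames lie in cubes of sides at least $\sigma$, both contained in a set $B$ of diameter at most $D$. Their link $Z$ has at most $CD\max\{r,r'\}^{d-1}$ cells, and their motions satisfy*

$$\sup_B|R-R'|^2\le C(D/\sigma)^6\,D\min\{r,r'\}^{1-d}E_Z(u).$$

*Proof.* The count is immediate. Put $\rho=\min\{r,r'\}$ and $\delta^2=D\rho^{1-d}E_Z(u)$. For anchors $a,b$, integrate the strain along the translates of $[a,b]$ by vectors of length at most $\rho$, and average. This gives

$$|(\bar u(a,\rho)-\bar u(b,\rho))\cdot(a-b)|\le CD\rho^{1-d}\int_{\text{tube}}|e(u)|\le CD\delta.$$

By (9), the same bound holds when each mean is taken with the radius of its own frame.

A simplex is infinitesimally rigid. By scaling, the means of each frame therefore differ from its motion by at most $CD\delta/\sigma$. Let $a$ belong to the first frame and $b$ to the second. Since $(R(a)-R(b))\cdot(a-b)=0$, we get

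$$|(R-R')(b)\cdot(a-b)|\le CD^2\delta/\sigma.$$

Taking differences over the anchors $a$ yields $|(R-R')(b)|\le C(D/\sigma)^2\delta$. Affine extrapolation from the anchors $b$ to $B$ costs one more factor $CD/\sigma$. □

Define

$$W(S)=\sum_{i=1}^n\big(1+\operatorname{dist}(\text{cell } i,S)\big)^{1-d}.$$

For $k$ terminals, $W(S)\le CkL$. For a side of the square, $W(S)\le CL\log(2L)$, and for a face of the cube, $W(S)\le CL^2$. This quantity is analogous to the total edge length of a quadtree, studied for triangulations in [5].

The next theorem needs none of Assumptions 1–3. Its proof glues rigid motions over Whitney cubes, a device known from extension theorems [4].

**Theorem 3.** *For every $\varepsilon\in(0,1]$, every $y\in[0,1]^n$ and every nonempty $S$ there is $z\in\{0,1\}^n$ such that*

$$E_y^S\le(1+\varepsilon)E_z^S,\qquad |z|\le C_\varepsilon\big(|y|+W(S)\big).$$

*Proof.* If $L<64$, take all cells. Otherwise let $H\ge32$ be the side of a dyadic cube, that is, a cube obtained from $\Omega$ by repeated bisection. Write $y=x^p$. Here we need only $H=L$ and $p=1$, but the general case will be used in Theorem 4.

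*Step 1: the cubes.* Measure distances between sets in the maximum norm. Starting from $\Omega$, bisect a cube $Q$ of side $\ell_Q$ whenever $\ell_Q\ge64$ and either $\ell_Q>H$ or $\operatorname{dist}(Q,S)<100\ell_Q$. The final cubes are the *leaves*. They satisfy $32\le\ell_Q\le H$ and

$$\operatorname{dist}(Q,S)\le C\ell_Q\quad\text{if }\ell_Q<H. \tag{10}$$

Let $Q^+$ and $Q^*$ be the sets of points of $\Omega$ within $\ell_Q/8$ and $10\ell_Q$ of $Q$. A leaf meeting $Q^*$ has side at least $\ell_Q/2$. Otherwise its parent would be within $50\ell_Q$ of $S$, and $Q$ would have been bisected. By symmetry its side is at most $2\ell_Q$. Hence each cell meets at most $C$ of the sets $Q^*$.

Call leaves $P,Q$ *neighbors*, and write $P\sim Q$, if $\operatorname{dist}(P,Q)\le\min\{\ell_P,\ell_Q\}$. This includes $P=Q$. Each leaf has at most $C$ neighbors, and $P\sim Q$ whenever $P^+$ and $Q^+$ meet a common cell. Put

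$$\tau_Q=\frac{32}{\ell_Q}\sum_{\text{cell } i\subset Q^*}x_i,\qquad \bar\tau_Q=\max_{P\sim Q}\tau_P.$$

Then

$$\sum_Q\ell_Q\bar\tau_Q\le C|x|. \tag{11}$$

*Step 2: cutoffs that avoid the material.* Consider the margin of $Q^+$ beyond a face of $Q$ that is not on $\partial\Omega$. It contains at least $\ell_Q/16$ unit layers. In at least $\ell_Q/32$ of them, the cells meeting $Q^+$ have total density at most $\tau_Q$. In each such layer the sum of $y_i=x_i^p$ over these cells is at most $\min\{\tau_Q,\tau_Q^p\}$.

Let $\hat\chi_Q$ be a product of one-dimensional cutoffs that vary only in these layers, with slopes at most $32/\ell_Q$, so that $\hat\chi_Q=1$ on $Q$ and $\hat\chi_Q=0$ outside $Q^+$. The set $N_Q$ of cells on which $\hat\chi_Q$ is not constant satisfies

$$\sum_{i\in N_Q}y_i\le C\ell_Q\min\{\tau_Q,\tau_Q^p\}. \tag{12}$$

Put $\chi_Q=\hat\chi_Q/\sum_P\hat\chi_P$.

*Step 3: the design.* Fix $\gamma\in(0,1)$ and define $r_Q$ by $r_Q^{d-1}=\max\{1,\bar\tau_Q/\gamma\}$. Call $Q$ *solid* if $r_Q>\ell_Q/8$ or if $Q^+$ meets $S$. Every other leaf is *framed*: it receives an unshifted frame of radius $r_Q$. Let $z$ consist of the cells meeting $Q^*$ for solid $Q$, and of the links between framed neighbors.

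A leaf with $Q^+\cap S\ne\emptyset$ has side less than 64. Every other solid leaf has $\ell_Q^d\le C\ell_Q\bar\tau_Q/\gamma$. By Lemma 1 and (11),

$$|z|\le C\Big(|S|+|x|/\gamma+\sum_{Q\text{ framed}}\ell_Q\Big). \tag{13}$$

For $H=L$, (10) applies to all leaves and shows that the last sum is at most $CW(S)$. Also $|S|\le CW(S)$.

*Step 4: the energy.* Given $u$, let $U_Q=u$ for solid $Q$, and let $U_Q$ be the motion of the frame otherwise. Put $\tilde u=I(\sum_Q\chi_QU_Q)$. Then $\tilde u=u$ on $S$.

Let $\chi_Q^i$ be the value of $\chi_Q$ at the center of cell $i$. On this cell, for any leaf $P$,

$$\tilde u=\sum_Q\chi_Q^iU_Q+I\Big(\sum_Q(\chi_Q-\chi_Q^i)(U_Q-U_P)\Big).$$

The first term has energy at most $z_iE_i(u)$. The second vanishes unless $i\in N_P$ for some $P$. In that case only neighbors of $P$ contribute, and $|\chi_Q-\chi_Q^i|\le C/\ell_P$. Therefore

$$E_y(\tilde u)^{1/2}\le E_z(u)^{1/2}+C\Big(\sum_{P\sim Q}\Delta_{PQ}\Big)^{1/2},\qquad \Delta_{PQ}=\ell_P^{-2}\sum_{i\in N_P}y_i\max_{\text{cell } i}|U_P-U_Q|^2, \tag{14}$$

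where the sum is over ordered pairs. Let $\mathcal E_Q$ be the energy of $u$ in the cells of $z$ that meet $Q^*$, and write $\ell=\ell_P$.

If both leaves are solid, $\Delta_{PQ}=0$. If both are framed, then $\tau_P\le\gamma\min\{r_P,r_Q\}^{d-1}$, so (12) and Lemma 1 give $\Delta_{PQ}\le C\gamma\mathcal E_P$.

Suppose that one of the two leaves, $X$, is solid, and that the other is framed, with radius $r$ and motion $R'$. By (12),

$$\sum_{i\in N_P}y_i\le C\gamma\ell r^{d-1}\le C\gamma\ell^d.$$

The box $X^*$ contains the framed leaf and the cells of $N_P$. Let $R$ be given by (5) on $X^*$. Equivalence of norms on a cell and the Cauchy–Schwarz inequality give

$$\ell^{-2}\sum_{i\in N_P}y_i\max_{\text{cell } i}|u-R|^2\le C\ell^{-2}(\gamma\ell^d)^{1/2}\|u-R\|_{L^4(X^*)}^2\le C\gamma^{1/2}\mathcal E_X.$$

Compare each anchor ball with the concentric ball whose radius is one eighth of the side of its leaf. By (9) and (5), the mean of $u-R$ over the anchor ball has squared norm at most $C\ell r^{1-d}\mathcal E_X$. The same bound follows for $|R'-R|^2$ on $X^*$. Hence $\Delta_{PQ}\le C\gamma^{1/2}\mathcal E_X$.

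By bounded overlap, $\sum\Delta_{PQ}\le C\gamma^{1/2}E_z(u)$. Choose $\gamma$ small in terms of $\varepsilon$ and apply (14). □

When the terminals fill a long curve, the frames at each dyadic scale cost as much as the curve itself. We now show that most scales can be omitted. The factor $\tau_Q^p$ in (12) determines how many.

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold. For every $\varepsilon\in(0,1]$ there is $z\in\{0,1\}^n$ such that*

$$E_{x^p}^S\le(1+\varepsilon)E_z^S,\qquad |z|\le C_\varepsilon\Big(1+\frac{t}{\log(2+t)}\Big)V.$$

*Proof.* We may suppose that $S$ consists of all nodes of $T$ and that $L\ge64$. Let $\sigma_0$ be the dyadic side in $[32,64)$. Use the preceding construction, with $H$ the largest dyadic side not exceeding $\max\{\sigma_0,\theta^{-1/(d-1)}\}$. By Assumption 2, $nH^{1-d}\le CV$.

Put $\Lambda=\Lambda_0(2+t)^{3/4}$, where $\Lambda_0\ge2^{100}$ will depend on $\varepsilon$. Let $K$ be the largest power of 2 not exceeding $\Lambda^{p/100}$. Define $\sigma_j=\min\{K^j\sigma_0,H\}$ for $0\le j\le J$, where $J$ is the first index with $\sigma_J=H$. Since $K\ge\Lambda^{p/200}$,

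$$J\le1+\frac{\log(1/\theta)}{\log K}\le1+\frac{Ct}{\log(2+t)}. \tag{15}$$

The *level* of a leaf $Q$ is the largest $j$ with $\sigma_j\le\ell_Q$.

Call $Q$ *idle* if $\ell_Q<H$, $\bar\tau_Q<1/\Lambda$, and $Q$ has no solid neighbor. Remove the frames of idle leaves and their links. The leaves that remain framed have $\sum\ell_Q\le C(\Lambda+1/\gamma)V$. By (13), the remaining design has at most $C(\Lambda+1/\gamma)V$ cells.

*Step 1: a scaffold along $T$.* Give every dyadic cube of side $\sigma_j$ a frame of radius 1, with a shift $\omega_j$ that is common to level $j$ and will be chosen below. Those cubes that meet $T$ are the *stations* of level $j$. A walk with at most $2|T|$ steps visits all of $T$, so their number $n_j$ satisfies

$$n_j\sigma_j\le C(\sigma_j+|T|)\le CV.$$

By (10), to each leaf $Q$ that has an idle neighbor we can assign a station $\alpha(Q)$ of the same level, within $C\ell_Q$ of $Q$. Let $Z_j$ be the union of the following links.

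(i) Link any two stations of level $j$ at distance at most $C_1\sigma_j$, where $C_1$ is a sufficiently large constant.

(ii) For $j<J$, take a station $\alpha$ of level $j+1$. Group the stations of level $j$ contained in the concentric cube $3\alpha$ into clusters, joining those that touch. For each cluster with a member inside $\alpha$, link one such member to $\alpha$.

(iii) For each framed leaf $Q$ of level $j$ with an idle neighbor, take a chain of at most $C\ell_Q/\sigma_j$ touching dyadic cubes of side $\sigma_j$, from $\alpha(Q)$ to a cube inside $Q$. Link consecutive cubes.

Add all the $Z_j$ to $z$. In case (iii), add also the link between $Q$ and the last cube of the chain, which lies in $Q^*$. The additions in case (iii) cost at most $C\ell_Qr_Q^{d-1}$ for each framed leaf, and are absorbed by the previous bound.

The links (i) have at most $Cn_j\sigma_j\le CV$ cells. In (ii), suppose that there is more than one cluster. Since $T$ is connected, each cluster reaches the boundary of $3\alpha$. So a cluster with a member inside $\alpha$ has at least $\sigma_{j+1}/\sigma_j$ members. There are therefore at most $n_{j+1}+3^dn_j\sigma_j/\sigma_{j+1}$ links (ii), with at most $CV$ cells in all. Thus

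$$|z|\le C(\Lambda+1/\gamma+J+1)V. \tag{16}$$

*Step 2: the choice of shifts.* Different levels must not use the same cell too often. Choose the $\omega_j$ independently and uniformly in $[0,\sigma_j/8]^d$. Extend the dyadic grids to $\mathbb R^d$. Let $\mathcal L_j$ consist of the segments of all links between cubes of side $\sigma_j$ at distance at most $C_1\sigma_j$, and, for $j<J$, between each such cube and its ancestor of side $\sigma_{j+1}$. This family has period $H$ and contains all segments used in $Z_j$.

Fix a point $\xi$. At most $CK^d$ segments of $\mathcal L_j$ can pass within distance 10 of $\xi$, and each does so with probability at most $C/\sigma_j$. This is clear when both endpoints have the same shift. Otherwise the endpoints $a,b$ are independent. If the half of $[a,b]$ next to $b$ passes within 10 of $\xi$, then $b$ is within 20 of a line through $a$ and $\xi$. Given $a$, this has probability at most $C/\sigma_j$. The other half is treated in the same way.

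Since $\sigma_j\ge K^{j-1}$, the point $\xi$ is within 10 of $\mathcal L_j$ with probability at most $CK^{4-j}$. These events are independent for levels of equal parity. If $4\mu$ of them occur, then $\mu$ of them have equal parity and $j\ge2\mu$. Take a unit net of one period, with at most $CK^{3J}$ points. The probability that $4\mu$ events occur at some point of the net is at most

$$CK^{3J}\,2^{J+1}\,(CK^{4-2\mu})^\mu.$$

This is less than 1 for an integer $\mu\le C(J+1)^{1/2}$. Hence we can fix the shifts so that

$$\text{each cell belongs to at most } C(J+1)^{1/2}\le C\Lambda^{2/3} \text{ of the sets } Z_j. \tag{17}$$

*Step 3: the energy.* For idle $Q$, let $U_Q$ be the motion of $\alpha(Q)$. Inequality (14) still holds, and pairs without an idle leaf are estimated as before.

Let $P\sim Q$ include an idle leaf, and let $j<J$ be the smaller of their levels. The other level is $j$ or $j+1$. Each of $\alpha(P),\alpha(Q)$ either has level $j+1$ or is joined to its ancestor of level $j+1$ by at most $CK^d$ links (i) and one link (ii). The two stations of level $j+1$ so obtained coincide or are linked, if $C_1$ is large enough. If one of the leaves is framed, it is joined to its station as in (iii).

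Thus $U_P$ and $U_Q$ are the motions at the ends of a chain of at most $CK^3$ links, all within $C\sigma_{j+1}$ of $P$. Apply Lemma 1 to each link, with $\sigma=\sigma_j$ and $D=C\sigma_{j+1}$. We obtain

$$\sup_{P^*}|U_P-U_Q|^2\le CK^{13}\ell_P(\mathcal E_P+\mathcal E'_{PQ}),$$

where $\mathcal E'_{PQ}$ is the energy of $u$ in the cells of $Z_j\cup Z_{j+1}$ within $C\sigma_{j+1}$ of $P$.

For such a pair $\tau_P<1/\Lambda$, so (12) gives $\Delta_{PQ}\le C\Lambda^{-p}K^{13}(\mathcal E_P+\mathcal E'_{PQ})$. For fixed $j$, a cell is counted in at most $CK^3$ of the $\mathcal E'_{PQ}$. By (17), these pairs contribute at most

$$C\Lambda^{-p}K^{16}\Lambda^{2/3}E_z(u)\le C\Lambda^{-1/6}E_z(u)$$

to the sum in (14). Choose $\gamma$ small and $\Lambda_0$ large in terms of $\varepsilon$. This proves the stiffness bound. The volume bound follows from (15) and (16), because $(2+t)^{3/4}\le C(1+t/\log(2+t))$. □

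Theorem 2 for $t\le t_0$, and Theorem 4 with $\varepsilon=1$ for $t>t_0$, prove the upper bound in Theorem 1.

## 3 Counterexamples and consequences

In the three examples that follow, $S$ is the set of all nodes of $T$. The competing design $z$ is arbitrary: it may have hinges and need not contain $T$. Points are written $\xi=(\xi_1,\dots,\xi_d)$, and cells have indices $(i_1,\dots,i_d)\in\{1,\dots,L\}^d$.

### 3.1 Two counterexamples for large exponents

We prove that

$$\Gamma(\theta,p)-1\ge c\min\{1,t\}. \tag{18}$$

For the first example, let $L$ be a multiple of 3 and divide $\Omega$ into blocks of side 3. Give the central cell of each block the density $\eta^{1/p}$, where $\eta=(2p)^{-1/2}$. Let $T$ consist of all other cells. Assumptions 1–3 hold, and every node is a terminal.

Suppose that $z$ omits a cell $i$. Let $u$ be nonzero at just one node of $i$, chosen on the boundary of the block if $i$ is not central. Then

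$$E_{x^p}(u)\ge E_z(u)+\eta E_i(u),\qquad E_i(u)>0,\qquad E_i(u)\ge cE_z(u).$$

So (2) requires $\beta\ge1+c\eta$. If $z$ omits no cell, then $|z|/|x|\ge1+3^{-d}(1-\eta^{1/p})$. In both cases

$$\beta-1\ge c\log(2p)/p. \tag{19}$$

For the second example, let $L=\lfloor\theta^{-1/(d-1)}\rfloor$. If $L<C_2p^4$ for a fixed large $C_2$, then $t\le C\log(2p)/p$, and (19) implies (18). So assume $L\ge C_2p^4$, and put $h=\lceil L^{3/4}\rceil$.

If $d=3$, place the design in the layer $i_3=1$. Let $T$ consist of the row $i_2=1$ and the two columns $i_1\in\{1,L\}$, $i_2\le h$. Give the remaining cells of the row $i_2=h$ the density $L^{-1/(4p)}$, and set $x=0$ elsewhere. Assumptions 1–3 hold. With $g=1-L^{-1/(4p)}$, we have $g\ge c\min\{1,(\log L)/p\}$ and, for $C_2$ large,

$$|x|\le2L-gL+2h\le2L-gL/2.$$

Suppose that some layer $i_1=k$ contains at most one cell of $z$. Let $b$ be the center of that cell, or of any cell of the layer if there is none. Put $u=0$ at the nodes to the left of the layer. At the nodes to its right, use the rotation $u_1=\xi_2-b_2$, $u_2=b_1-\xi_1$. Then $E_z(u)\le C$.

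These terminal values stretch the lines $\xi_2=0$ and $\xi_2=h$ (with $\xi_3=0$) by $-b_2$ and $h-b_2$. One of these has modulus at least $h/2$. By (4),

$$E_{x^p}^S(u)\ge cL^{-1/4}h^2/L\ge cL^{1/4}.$$

Thus (2) requires $\beta\ge2$, if $C_2$ is large. If there is no such layer, then $|z|\ge2L$ and $\beta\ge1+g/4$. Together with (19), this proves (18).

### 3.2 A counterexample with one load and many scales

Let $J\ge2$ be an integer. Let $G$ be the least even integer exceeding $C_3J^{(p+4)/2}$, where $C_3$ is a large constant. Put $\ell_j=G^j$ and $L=\ell_J$. Let $T$ be the row of cells along the first coordinate axis.

For each $j=1,\dots,J$, divide that axis into intervals $[a,b]$ of length $\ell_j$. For each interval, let $o$ be its midpoint and $q=o+\ell_je_2/2$. Give density $1/J$ to all cells outside $T$ that meet one of the segments $[a,q]$, $[b,q]$, $[o,q]$. Set $x=0$ on the remaining cells outside $T$. Each scale uses at most $CL$ cells, so $L\le|x|\le CL$.

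Define a self-equilibrated load on $S$ by

$$f\cdot u=\sum_{j=1}^J\ \sum_{[a,b]}\big(2u_2(o)-u_2(a)-u_2(b)\big).$$

Its compliance is $F(y)=\sup_u(f\cdot u)^2/E_y(u)$. Each summand equals

$$(u(q)-u(a))\cdot(e_1+e_2)+(u(q)-u(b))\cdot(e_2-e_1)-(u_1(b)-u_1(a))-2(u_2(q)-u_2(o)).$$

Apply (4) to these four elongations, and the Cauchy–Schwarz inequality at each scale. This gives

$$F(x^p)\le CJ^{p+2}L. \tag{20}$$

We claim that

$$|z|<JL/40\quad\Longrightarrow\quad F(z)\ge J\,F(x^p). \tag{21}$$

Call $\max\{i_2,\dots,i_d\}$ the *height* of a cell. Band $j$ consists of the cells with height in $(\ell_{j-1},\ell_j]$. If $|z|<JL/40$, some band $j$ contains fewer than $L/40$ cells of $z$. Put $\ell=\ell_j$. For at least half of the intervals of length $\ell$, fewer than $\ell/20$ of these cells lie over the interval. Call such intervals *weak*.

In a weak interval, discard the unit subintervals lying under these cells. Choose $k_1,k_2,k_3$ independently and uniformly in what remains of its first, middle and last fifths. Consider the piecewise linear tent that vanishes outside $[k_1,k_3]$ and has the value $\ell$ at $k_2$. Let $g$ be its expectation, summed over the weak intervals.

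The slopes of a tent are at most 5 in modulus, and each $k_\nu$ has probability density at most $C/\ell$. Therefore $|g''|\le C/\ell$, and $g''=0$ on the discarded subintervals. Moreover, $g=g'=0$ at all multiples of $\ell$, and $g\ge\ell/2$ at the midpoint of each weak interval.

For each weak interval choose an integer $r\in(\ell/2,\ell]$ such that no cell of $z$ over it has height $r$. At the nodes over that interval with $\max\{\xi_2,\dots,\xi_d\}<r$, put

$$u=-\xi_2\,g'(\xi_1)\,e_1+g(\xi_1)\,e_2.$$

Put $u=0$ at all other nodes. The only nonzero strain component of the displayed field is $-\xi_2g''$. It vanishes on the cells of $z$ in band $j$, and it is at most $C/G$ in modulus on lower cells. Hence $E_z(u)\le C|z|/G^2$.

Scale $j$ contributes at least $L/2$ to $f\cdot u$. Larger scales contribute nothing, since their points $a,o,b$ are multiples of $\ell$. A scale $k<j$ contributes at most $CL\ell_k/\ell$ in modulus, by the bound on $g''$. So $f\cdot u\ge L/2-CL/G\ge L/4$, and

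$$F(z)\ge cLG^2/J.$$

For $C_3$ large, this and (20) prove (21).

Assumptions 1 and 3 hold in this example. Assumption 2 holds if $(d-1)J\log G\le\log(1/\theta)$. Since $\log G\le Cp\log J$ and $\log(1/\theta)\ge p(t-1)$, we can take $J=\lfloor ct/\log t\rfloor$ when $t$ is large. By (21), $\Gamma\ge cJ$. For bounded $t$ we use (18). This completes the proof of Theorem 1. □

### 3.3 Global solutions and additional constraints

Let $F$ be the sum or the maximum of any finite number of compliances, with loads and supports on $S$. Suppose that the terminals are nodes of a connected set $T$ that is prescribed to be solid in (1) and in its SIMP version. Let $V\ge\max\{\theta n,L\}$, and let $F_*$ be the optimal value of (1).

A global SIMP solution $x$ satisfies $F(x^p)\le F_*$. Hence the design of Theorem 2 satisfies

$$|z|\le\beta V,\qquad F(z)\le\beta F_*,$$

with $\beta=1+C\theta^{-1}p^{-1/(d+1)}$. If Assumption 3 is imposed as a constraint in both problems and $t\le t_0$, we may take $\beta=1+Ct$. This is an approximate form of the rounding theorem of [8] in which the exponent is independent of the mesh and of the loads.

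The construction of $z$ does not use the loads. So any further upper bounds on compliances at $S$ that hold for $x^p$ also hold for $z$, up to the same factor $\beta$.

### 3.4 Dealing with local solutions

Martínez [8] identified the need for global solutions as the main obstacle, and suggested trying the piecewise linear law

$$\varphi_p(s)=\max\{s/p,\ ps-p+1\}.$$

With this law, local solutions already carry a global guarantee. Assumptions 1–3 are not needed.

**Theorem 5.** *Let $F$ be the sum or the maximum of finitely many compliances, with loads and supports on $S$. Let $V>0$, and let $x$ be any local solution, with finite value, of*

$$\text{Minimize } F(\varphi_p(x))\ \text{ s.t. } |x|\le V,\ \ x\in[0,1]^n.$$

*Let $z$ be the design given by Theorem 3 for $y=\varphi_p(x)$. Then $|z|\le C_\varepsilon(V+W(S))$, and every $z^*\in\{0,1\}^n$ satisfies*

$$F(z)\le(1+\varepsilon)\max\{1,\ p^3|z^*|/V\}\,F(z^*).$$

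*Proof.* The volume bound follows from $y\le x$. The inverse $\psi$ of $\varphi_p$ is concave. Let $w_i\in[1/p,p]$ be a supergradient of $\psi$ at $y_i$. Every point $y'$ of the convex set

$$\{y'\in[0,1]^n\mid w\cdot y'\le w\cdot y+V-|x|\}$$

satisfies $\sum_i\psi(y_i')\le V$. So $y$ is a local minimizer of $F$ on this set. Since $F$ is convex and $F(y)$ is finite, $y$ is a global minimizer there.

We have $w\cdot y\ge|x|/p^2$, so the right-hand side in the definition of the set is at least $V/p^2$. Put $\lambda=\max\{1,p^3|z^*|/V\}$. Then $w\cdot z^*/\lambda\le V/p^2$, and therefore

$$F(y)\le F(z^*/\lambda)=\lambda F(z^*).$$

Finally, $F(z)\le(1+\varepsilon)F(y)$ by Theorem 3. □

In particular, suppose that $V\ge W(S)$. Then the convex problem $p=1$ yields a 0–1 design with at most $C_\varepsilon V$ cells whose compliance is within $1+\varepsilon$ of the best possible with $V$ cells. For a fixed number of point loads and point supports, this applies down to volumes of order $L$.

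## 4 Final remarks

The results can be summarized as follows.

(a) Under Assumptions 1–3, the worst-case error of SIMP is governed by $t=\log(p/\theta)/p$. Mesh refinement does not require a larger exponent, while a smaller volume fraction does.

(b) No fixed exponent keeps this error bounded as $\theta\to0$. Its order of growth is the same for $p=3$ as for $p=1$.

(c) The growth is caused by extended sets of terminals. When $W(S)\le V$, a constant factor in volume suffices for every $p$, by Theorem 3.

(d) Some hypothesis like Assumption 1 is necessary for convergence. If every node is a terminal and $x_i=\theta$ for all $i$, then any $z$ satisfying (2) must touch every node. So $\beta\ge2^{-d}/\theta$ for every $p$.

The constants in our proofs are large, and we have not tried to improve them. We have not determined the exact rate as $p\to\infty$ when hinges are allowed, where Theorem 2 gives only a slower upper bound. The examples of Section 3.1 compare stiffness under all loads at once, so for small $t$ the rate for one fixed load could be better than the one in Theorem 1.
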